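\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\adj}{adj}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf How Many Diagonals of a Toeplitz Matrix\\ Must Be Random to Make It\\ Polynomially Conditioned?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We replace $m$ prescribed diagonals of an arbitrary $n\times n$ Toeplitz
matrix with entries in $[-1,1]$ by independent standard Gaussian variables.
For every choice of $m\le n^{1/24}$ diagonals and large $n$ we construct an
input whose condition number after this replacement is at least
$\exp(\log^2n/(40\log(m+1)))$ with probability tending to one. A companion
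example violates the two-corner property of the inverse assumed by Pan and
Qian. Conversely, for every fixed $\delta>0$ we give at most $n^{\delta}$
explicit diagonals that yield, for every input and with probability tending to
one, a polynomial condition number and a polynomial form of the two-corner
property. Thus these guarantees are possible exactly when $m=n^{\Omega(1)}$.
For inputs of rank $n-1$ and additive Gaussian noise of size $\sigma\to0$ we
also prove that $\Theta_d(n^{1/d})$ diagonals are necessary and sufficient for
the inverse to have norm $O(\sigma^{-d})$, with a constant that may depend on
the input and the noise.
\end{abstract}

\section{Introduction}\label{sintro}

Bounds on the condition number $\kappa(T)=\|T\|\,\|T^{-1}\|$ of a random
matrix are often proved by freezing most of its entries and using the
randomness of the rest, as in \cite{SST06}. Pan and Qian
\cite[Theorem 7.2]{PQ13} take this route for a Gaussian Toeplitz matrix $T$.
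Their probabilistic estimates use only two of its $2n-1$ random variables,
those in the lower left and upper right corners. The resulting bound on
$\|T^{-1}\|$ is useful under a hypothesis that they leave unproved, the
\emph{generic property of two corners}: the two off-diagonal corner entries of
$T^{-1}$ should not be small relative to the norms of their columns. Could one
remove this hypothesis by using a few more of the random diagonals, or better
placed ones?

We show that one cannot, and we find how many are needed. Prescribe any
$m\le n^{1/24}$ diagonals, with $n$ large. We fill the other diagonals with
numbers from $[-1,1]$ so that
\[
\kappa(T)\ge\exp\Bigl(\frac{\log^2 n}{40\log(m+1)}\Bigr)
\]
for \emph{all} values on the prescribed diagonals that are at most $n^{1/24}$
in magnitude. A second filling gives $\kappa(T)\le2$ but makes both corner
entries of $T^{-1}$ smaller than their columns by the same factor. Hence an
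argument that treats all but $n^{o(1)}$ diagonals as arbitrary numbers in
$[-1,1]$ can prove neither a polynomial condition number nor the two-corner
property.

This limit is the true threshold. For every fixed $k$ we give $O(k^2n^{1/k})$
diagonals whose Gaussian randomness implies both conclusions with high
probability, with bounds $n^{O(2^k)}$, however the other diagonals are filled
from $[-1,1]$. The degrees of our lower and upper polynomial bounds do not
match. In the limit of small noise, however, and for inputs of rank $n-1$, we
determine the trade-off up to a factor independent of $n$: the norm of the
inverse can be kept at order $\sigma^{-d}$, as the noise level $\sigma$ tends
to $0$, with $\Theta_d(n^{1/d})$ random diagonals and no fewer.

Earlier work on random Toeplitz matrices mostly lets all diagonals be random.
Their norms are studied in \cite{M07} and, in the symmetric case,
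\cite{SV13}. The paper \cite{M20} reduces their conditioning to a conjecture
about a block of the inverse of a circulant matrix. Ill conditioning of random
banded Toeplitz matrices is studied in \cite{M26}; there the random diagonals
are consecutive and the others vanish. For general inputs of polynomial norm,
noise in $n^{1+\delta}$ random positions gives a polynomial condition number
\cite{TV08}. Still less randomness is used in \cite{SSZ24}, with a
quasi-polynomial bound, and in \cite{CDDR26}, with a linear one. These
perturbations destroy the Toeplitz structure and use at least order $n$ random
numbers. We know of no earlier lower bound that covers every placement of the
random diagonals, and of no polynomial upper bound for arbitrary Toeplitz
inputs that uses $o(n)$ of them.

Some of our ingredients have precedents. Our examples generalize the Jordan
block, which stays ill conditioned under small changes of its main diagonal.
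Studying a Toeplitz matrix through the inverse of a larger circulant one is a
known device \cite{SV19}, \cite{M20}. When all diagonals may vary, Rump
\cite{R03} proved that the Toeplitz and the unstructured distances to
singularity coincide, and our upper bound can be viewed as a probabilistic
counterpart for sparse sets of diagonals.

Section \ref{sdef} fixes the notation. Section \ref{slow} contains the
examples. In Section \ref{sup} we prove the upper bounds, and in Section
\ref{sthr} we deduce the threshold. Section \ref{ssmall} treats small
perturbations of matrices of rank $n-1$.

\section{Some definitions and basic facts}\label{sdef}

All matrices are real, $n\ge2$, and logarithms are natural. Rows, columns and
the coordinate vectors ${\bf e}_i$ are numbered from $0$. We write $\|\cdot\|$
for the Euclidean and spectral norms and $\sigma_{\min}$ for the least singular
value. A singular matrix has $\kappa=\infty$.

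The \emph{diagonal} $s$ of a matrix consists of the positions $(i,j)$ with
$i-j=s$. A matrix is \emph{supported on} a set $S$ of diagonals if it vanishes
elsewhere. Toeplitz and Hankel matrices have the forms
$T=(t_{i-j})_{i,j=0}^{n-1}$ and $H=(h_{i+j})_{i,j=0}^{n-1}$. Reversing the
order of the columns of $T$ gives the symmetric Hankel matrix with
\begin{equation}\label{eqth}
h_s=t_{s-n+1},\qquad 0\le s\le 2n-2,
\end{equation}
and preserves the singular values. We let $E_s$ be the Hankel matrix with ones
where $i+j=s$ and zeros elsewhere.

\begin{definition}
For a nonsingular $T$ put ${\bf p}=T^{-1}{\bf e}_0$ and
${\bf q}=T^{-1}{\bf e}_{n-1}$. The \emph{corner ratios} of $T$ are
$\rho_1(T)=|p_{n-1}|/\|{\bf p}\|$ and $\rho_2(T)=|q_0|/\|{\bf q}\|$.
\end{definition}

These are the quantities $|u_n|$ and $|v_1|$ of \cite[Section 7.6]{PQ13}.

\begin{definition}
For a Toeplitz matrix $A$ and a set $S$ of its diagonals, $A[S]$ is the random
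Toeplitz matrix obtained by replacing the values on the diagonals in $S$ by
independent standard Gaussian variables, one for each diagonal.
\end{definition}

Let $Z$ be the $N\times N$ cyclic shift, $Z{\bf e}_j={\bf e}_{j+1\bmod N}$.
Circulant matrices are the polynomials in $Z$. They are Toeplitz, and so are
their inverses. We write $|x|_N$ for the distance from $x$ to $N\mathbb Z$.
An $N\times N$ matrix has \emph{cyclic bandwidth} $b$ if its entries vanish
where $|i-j|_N>b$.

The Bessel functions $J_l$, $l\in\mathbb Z$, satisfy
$\exp(\frac x2(z-z^{-1}))=\sum_l J_l(x)z^l$ and
\begin{equation}\label{eqbes}
|J_l(x)|\le\frac{(x/2)^{|l|}}{|l|!},\qquad
|J_l(x)|\le0.79\,x^{-1/3}\qquad(x>0).
\end{equation}
The first bound is classical and the second is due to Landau \cite{L00}.

\section{Lower bounds for arbitrary sets of diagonals}\label{slow}

\subsection{Circulant matrices that avoid a set of diagonals}

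We choose a cyclic shift so that the first terms of a Neumann series miss the
entries of the inverse that matter.

\begin{definition}
Let $d,R\ge0$ be integers. A residue $\nu$ modulo $N$ \emph{$(d,R)$-avoids} a
set $S$ of integers if
\[
|(r+1)\nu-s_1-\dots-s_r|_N>R
\]
for all $0\le r\le d$ and all $s_1,\dots,s_r\in S$.
\end{definition}

\begin{lemma}\label{leavoid}
If $|S|\le m$, then at most $(2R+1)(d+1)\binom{m+d}{d}$ residues fail to
$(d,R)$-avoid $S$. Moreover $\binom{m+d}{d}\le(m+1)^d$.
\end{lemma}

\begin{proof}
There are at most $\binom{m+d}{d}=\prod_{i=1}^d(1+m/i)\le(m+1)^d$ multisets of
at most $d$ elements of $S$. Each excludes the solutions of $2R+1$ congruences
$(r+1)\nu\equiv c\pmod N$, and each congruence has at most $r+1\le d+1$
solutions.
\end{proof}

\begin{lemma}\label{leneu}
Let $V$ be a nonsingular $N\times N$ circulant matrix of cyclic bandwidth $b$,
let $\nu$ $(d,R)$-avoid $S$, and put $C=Z^{\nu}V^{-1}$. Let $E$ be any
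$n\times n$ matrix supported on $S$, and write $\epsilon=\|V\|\,\|E\|$.

(a) If $N=n+1$ and $R\ge(d+1)b$, then the leading $n\times n$ block $A$ of $C$
satisfies $\sigma_{\min}(A+E)\le\|C\|\,\epsilon^{d+1}$.

(b) If $N=n$, $R\ge(d+1)b+1$ and $\epsilon\le1/2$, then $C+E$ is nonsingular
and both its corner ratios are at most $3\kappa(C)\epsilon^{d+1}$.
\end{lemma}

\begin{proof}
In case (a) let $F$ be $E$ bordered by a zero last row and column, and in case
(b) let $F=E$. Put $W_r=(-C^{-1}F)^rC^{-1}$. Since $C^{-1}=VZ^{-\nu}$, a
nonzero entry of $W_r$ in a position $(i,j)$ requires
\[
i-j\equiv s_1+\dots+s_r-(r+1)\nu+c\pmod N
\]
with $s_1,\dots,s_r\in S$ and $|c|\le(r+1)b$. Consequently
\begin{equation}\label{eqzero}
(W_r)_{ij}=0\quad\text{if } r\le d \text{ and } |i-j|_N\le R-(d+1)b.
\end{equation}

(a) Put ${\bf y}=\sum_{r=0}^dW_r{\bf e}_n$. Its last coordinate $y_n$ vanishes
by (\ref{eqzero}), and telescoping gives
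\[
(C+F){\bf y}={\bf e}_n+FW_d{\bf e}_n .
\]
The last row of this equation reads $(C{\bf y})_n=1$, so
$\|{\bf y}\|\ge1/\|C\|$. The other rows show that $A+E$ maps
$(y_i)_{i=0}^{n-1}$ to a vector of norm at most $\|FW_d\|\le\epsilon^{d+1}$.

(b) We have $(C+E)^{-1}=\sum_{r\ge0}W_r$. The positions $(n-1,0)$ and
$(0,n-1)$ have $|i-j|_N=1$. By (\ref{eqzero}) the entries of the inverse in
these positions have magnitude at most
$\sum_{r>d}\|V\|\epsilon^r\le2\|C^{-1}\|\epsilon^{d+1}$. Also
$\|E\|\le1/(2\|C^{-1}\|)\le\|C\|/2$, so every column of the inverse has norm at
least $1/\|C+E\|\ge2/(3\|C\|)$.
\end{proof}

\subsection{An example with entries 0 and 1}

\begin{theorem}\label{th01}
Let $S$ be a set of at most $m$ diagonals, and let $d\ge0$ be an integer with
$(d+1)\binom{m+d}{d}\le n$. Then there is an $n\times n$ Toeplitz matrix $A$
with entries $0$ and $1$ and singular values $1,\dots,1,0$ such that
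\[
\sigma_{\min}(A+E)\le\|E\|^{d+1}
\]
for every matrix $E$ supported on $S$, Toeplitz or not.
\end{theorem}

\begin{proof}
By Lemma \ref{leavoid} some residue $\nu$ modulo $n+1$ $(d,0)$-avoids $S$.
Apply Lemma \ref{leneu}(a) with $V=I$ and $b=0$. The case $r=0$ of avoidance
gives $\nu\not\equiv0$. Deleting the last row and column of the permutation
matrix $Z^\nu$ therefore deletes two ones and leaves $n-1$, in distinct rows
and columns.
\end{proof}

Since $\binom{m+d}{d}\le(d+1)^m$, one may take
$d+1=\lfloor n^{1/(m+1)}\rfloor$. For a bounded number of diagonals and
$\|E\|\le1/2$, the condition number is thus exponential in a power of $n$.

\subsection{Examples that withstand standard Gaussian diagonals}

Theorem \ref{th01} is informative only for $\|E\|<1$. To handle standard
Gaussian diagonals while keeping all fixed entries in $[-1,1]$, we spread the
shift over about $\sqrt n$ diagonals.

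\begin{theorem}\label{thlow}
There is an absolute constant $n_0$ with the following property. Let
$n\ge n_0$ and $1\le m\le n^{1/24}$, let $S$ be a set of at most $m$ diagonals,
and put
\[
K=\exp\Bigl(\frac{\log^2n}{40\log(m+1)}\Bigr).
\]
Then there are $n\times n$ Toeplitz matrices $A$ and $A'$ with entries in
$[-1,1]$ such that
\[
\kappa(T)\ge K,\qquad \kappa(T')\le2,\qquad
\max\{\rho_1(T'),\rho_2(T')\}\le1/K
\]
whenever $T$ and $T'$ are obtained from $A$ and $A'$ by replacing the entries
on $S$ by numbers of magnitude at most $n^{1/24}$. In particular these bounds
hold for $T=A[S]$ and $T'=A'[S]$ with probability $1-o(1)$.
\end{theorem}

\begin{proof}
All estimates below are for large $n$ and are uniform in $m$ and $S$. Let $N$
be $n+1$ or $n$, and put
\[
M=\lceil\sqrt n\,\rceil,\qquad X=\tfrac M2(Z-Z^T),\qquad
U=e^X=\sum_{l\in\mathbb Z}J_l(M)Z^l .
\]
The matrix $U$ is circulant and orthogonal. Each of its entries is the sum of
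$J_l(M)$ over a residue class modulo $N$. The class contains at most one $l$
with $|l|<N/2$, and for the other $l$ the first bound in (\ref{eqbes}) gives
$|J_l(M)|\le(eM/N)^{|l|}\le2^{-|l|}$. By the second bound, all entries of $U$
have magnitude at most $(0.79+o(1))M^{-1/3}$.

Let $b=8M$ and $P=\sum_{l=0}^{b}(-X)^l/l!$. This circulant matrix has cyclic
bandwidth $b$. Since $X$ is skew-symmetric and $\|X\|\le M$, Taylor's formula
on the imaginary axis gives
\[
\|P-U^{-1}\|\le\frac{M^{b+1}}{(b+1)!}\le(e/8)^{b+1}\le e^{-8M}.
\]
Hence $P$ is nonsingular and $\|P^{-1}-U\|\le2e^{-8M}$. Put $V=M^{-1/3}P$.
Then the entries of $V^{-1}$ lie in $[-1,1]$, and
\[
\|V\|\le2n^{-1/6},\qquad\kappa(V)=1+o(1).
\]

Choose $d=\lfloor\log n/(3\log(m+1))\rfloor$ and $R=(d+1)b+1$. Then
$(m+1)^d\le n^{1/3}$, so Lemma \ref{leavoid} excludes only
$O(n^{5/6}\log^2n)$ residues. Take any other residue $\nu$ and put
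$C=Z^\nu V^{-1}$. For $N=n+1$ let $A$ be the leading $n\times n$ block of $C$,
and for $N=n$ let $A'=C$.

The difference $E=T-A$ or $E=T'-A'$ is supported on $S$, and its entries have
magnitude at most $2n^{1/24}$. Thus $\|E\|\le2n^{1/12}$ and
$\epsilon=\|V\|\,\|E\|\le4n^{-1/12}\le n^{-1/13}$. It follows that
\[
\epsilon^{d+1}\le\exp\Bigl(-\frac{\log^2n}{39\log(m+1)}\Bigr)=o(1/K).
\]
Lemma \ref{leneu}(b) now bounds the corner ratios of $T'$. Moreover
$T'=C(I+C^{-1}E)$ gives $\kappa(T')\le\kappa(C)(1+\epsilon)/(1-\epsilon)\le2$.

For $N=n+1$ there is a unit vector ${\bf x}$ with $x_n=(C{\bf x})_n=0$, so
$\|A\|\ge\sigma_{\min}(C)=1/\|V\|$ and $\|T\|\ge(1-\epsilon)/\|V\|$. By Lemma
\ref{leneu}(a),
\[
1/\kappa(T)\le\kappa(C)\epsilon^{d+1}/(1-\epsilon)\le1/K .
\]
Finally, the probability that one of $m$ standard Gaussian variables exceeds
$n^{1/24}$ in magnitude is at most $2m\exp(-n^{1/12}/2)=o(1)$.
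\end{proof}

\begin{remark} (Extension to randomly chosen diagonals.)
The matrix $V$ does not depend on $S$, and all but a fraction $o(1)$ of the
shifts $\nu$ work for each $S$. By averaging over $\nu$, for every probability
distribution on sets of at most $m$ diagonals there are fixed $A$ and $A'$ for
which the bounds hold with probability $1-o(1)$.
\end{remark}

\section{Upper bounds for an explicit sparse set of diagonals}\label{sup}

For an integer $k\ge1$ put $g=\lceil n^{1/k}\rceil$ and
\[
\Gamma_{n,k}=\bigl(\{n-1\}\cup\{ag^i:\ 0\le i<k,\ 0\le a<4kg\}\bigr)
\cap[0,2n-2],
\]
where $a$ and $i$ are integers. Let $S_{n,k}=\Gamma_{n,k}-(n-1)$. This set
consists of the main diagonal and $k$ arithmetic progressions of diagonals that
start in the upper right corner, and
\[
|S_{n,k}|\le4k^2g+1\le9k^2n^{1/k}.
\]

\begin{theorem}\label{thup}
Let $T$ be an $n\times n$ Toeplitz matrix whose entries $t_s$, $s\in S_{n,k}$,
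are independent and have densities bounded by $1/\sigma$, the other entries
being arbitrary fixed numbers. Let $0<\theta<1$. With probability at least
$1-\theta$ the matrix $T$ is nonsingular and, for every $\tau\ge\|T\|$,
\[
\tau\|T^{-1}\|\le\Lambda^{2^{k+1}},\qquad\text{where }
\Lambda=\sqrt{2n}\,\Bigl(1+\frac{48n^5\tau}{\sigma\theta}\Bigr).
\]
\end{theorem}

We work with the Hankel matrix $H$ of (\ref{eqth}), whose random entries are
$h_s$, $s\in\Gamma_{n,k}$. Regard an approximate null vector ${\bf v}$ as the
polynomial $v(z)=\sum_i v_iz^i$. A random entry $h_s$ forces the coefficient of
$z^s$ in $v(z)^2$ to be small. The main point is that, once the first $L$
coordinates of ${\bf v}$ are known to be small, the same entry controls $L+1$
consecutive coefficients. A progression with step $L+1$ then controls a long
initial segment of $v^2$, and so a longer initial segment of ${\bf v}$. After
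$k$ rounds all of ${\bf v}$ is small.

For ${\bf v}\in\mathbb R^n$ we set $v_i=0$ outside $0\le i<n$. The vector
${\bf v}_{<L}\in\mathbb R^n$ keeps the coordinates with $i<L$ and has zeros
elsewhere, and ${\bf v}^{(a)}=(v_{i+a})_{i=0}^{n-1}$ for $a\ge0$. We write
$v(z)^2=\sum_tc_tz^t$. Every Hankel matrix satisfies
\begin{equation}\label{eqshift}
(H{\bf v}^{(a)})_i=\sum_{l=a}^{n-1}h_{i-a+l}v_l
=\bigl(H({\bf v}-{\bf v}_{<a})\bigr)_{i-a}\qquad(a\le i<n).
\end{equation}

\subsection{The effect of one random entry on the inverse}

The only probabilistic step is an elementary bound on logarithmic derivatives.

\begin{lemma}\label{leder}
Under the assumptions of Theorem \ref{thup} put $B=16n^5/(\sigma\theta)$. With
probability at least $1-\theta$ the inverse $G=H^{-1}$ exists and
\[
|(GE_sG)_{ij}|\le B|G_{ij}|\qquad\text{for all } i,j \text{ and all }
s\in\Gamma_{n,k}.
\]
\end{lemma}

\begin{proof}
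As a polynomial in $h_{n-1}$, the determinant of $H$ has leading coefficient
$\pm1$, so $H$ is almost surely nonsingular. Fix $i,j,s$ and condition on all
entries but $h_s$. Almost surely $G_{ij}$ is then a ratio of two polynomials in
$h_s$ of degrees at most $n$, with a nonzero denominator, and its derivative is
$-(GE_sG)_{ij}$. If the numerator vanishes identically, the inequality is
trivial. Otherwise
\[
|(GE_sG)_{ij}|\le|G_{ij}|\sum_\zeta\frac1{|h_s-\zeta|},
\]
where $\zeta$ runs over the at most $2n$ complex roots of the two polynomials,
with multiplicities. The sum can exceed $B$ only if $h_s$ is within $2n/B$ of a
root, which has probability at most $8n^2/(B\sigma)$. There are fewer than
$2n^3$ triples $(i,j,s)$.
\end{proof}

\subsection{An approximate null vector and its square}

\begin{lemma}\label{lespread}
Let $H$ be a Hankel matrix with $\|H\|\le\tau$, and let ${\bf v}$ be a unit
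vector with $\|H{\bf v}\|\le\tau\delta$ and $\|{\bf v}_{<L}\|\le\delta$.
Suppose that $E_s{\bf v}=H{\bf w}$, where $|w_i|\le B|v_i|$ for all $i$. Then
\[
|c_{s+a}|\le(1+3B\tau)\delta\qquad\text{for }0\le a\le L.
\]
\end{lemma}

\begin{proof}
Since $H$ is symmetric,
\[
c_{s+a}-\sum_{l<a}v_lv_{s+a-l}=({\bf v}^{(a)})^TE_s{\bf v}
=\sum_{i=0}^{n-1}(H{\bf v}^{(a)})_i\,w_i .
\]
The sum on the left has magnitude at most $\delta$ by the Cauchy--Schwarz
inequality. On the right, the terms with $i<a$ contribute at most
$\tau\|{\bf w}_{<a}\|\le\tau B\delta$. By (\ref{eqshift}) the other terms
contribute at most $\|H({\bf v}-{\bf v}_{<a})\|\,\|{\bf w}\|\le2\tau\delta B$.
\end{proof}

\begin{lemma}\label{leroot}
Let ${\bf v}$ be a unit vector and let $\eta>0$.

(a) If $|c_t|\le\eta$ for all $t$, then $1\le\sqrt{2n}\,\eta$.

(b) If $|c_t|\le\eta$ for all $t<Q$, and $0<L\le Q/2$, then
$\|{\bf v}_{<L}\|^2\le\sqrt{2n}\,\eta^{1-2L/Q}$.
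\end{lemma}

\begin{proof}
For $0<r\le1$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\sum_iv_i^2r^{2i}=\frac1{2\pi}\int_0^{2\pi}|v(re^{\sqrt{-1}\,x})|^2\,dx
\le\Bigl(\sum_{t=0}^{2n-2}c_t^2r^{2t}\Bigr)^{1/2}.
\]
Part (a) is the case $r=1$. In part (b) we may assume $\eta<1$, and we take
$r=\eta^{1/Q}$. Since $|c_t|\le1$, we have $|c_t|r^t\le\eta$ for every $t$.
Hence $r^{2L}\|{\bf v}_{<L}\|^2\le\sqrt{2n}\,\eta$.
\end{proof}

\subsection{The norm of the inverse}

\begin{proof}[Proof of Theorem \ref{thup}]
Assume the event of Lemma \ref{leder}. Put $\beta=1+3B\tau$, so that
$\Lambda=\sqrt{2n}\,\beta$. Let ${\bf v}$ be a longest column of $G$ divided by
its norm. Then $\|H{\bf v}\|\le\sqrt n/\|G\|$. For each $s\in\Gamma_{n,k}$ the
vector ${\bf w}=GE_s{\bf v}$ satisfies $|w_l|\le B|v_l|$ for all $l$. Define
\[
\delta_i=\max\{\|H{\bf v}\|/\tau,\ \|{\bf v}_{<g^i-1}\|\}\in(0,1],
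\qquad 0\le i<k.
\]
In particular $\delta_0\le\sqrt n/(\tau\|G\|)$.

Every $t$ with $0\le t\le2n-2$ and $t<4kg^{i+1}$ has the form $s+a$, where
$s=g^i\lfloor t/g^i\rfloor\in\Gamma_{n,k}$ and $0\le a\le g^i-1$. Since $c_t=0$
for $t>2n-2$, Lemma \ref{lespread} yields
\[
|c_t|\le\beta\delta_i\qquad\text{for all }t<4kg^{i+1}.
\]
For $i=k-1$ this covers all coefficients, and Lemma \ref{leroot}(a) gives
$1\le\Lambda\delta_{k-1}$. For $i<k-1$ apply Lemma \ref{leroot}(b) with
$Q=4kg^{i+1}$ and $L=g^{i+1}$. Together with
$\|H{\bf v}\|/\tau\le\delta_i\le1$ it gives
\[
\delta_{i+1}^2\le\Lambda\delta_i^{\phi},\qquad\phi=1-\frac1{2k}.
\]
Write $\delta_i=\Lambda^{-x_i}$. We have shown that $x_{k-1}\le1$ and
$\phi x_i\le2x_{i+1}+1$. Downward induction gives
$\phi^{k-1-i}x_i\le2^{k-i}-1$. As $\phi^{k-1}\ge1/2$, we obtain
$x_0\le2^{k+1}-2$, and therefore
$\tau\|G\|\le\sqrt n/\delta_0\le\Lambda^{2^{k+1}}$.
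\end{proof}

\subsection{The two corners of the inverse}

\begin{corollary}\label{corup}
Let $k\ge1$, let $n$ be sufficiently large, and put
\[
S=S_{n,k}\cup(S_{n-1,k}+1)\cup(S_{n-1,k}-1),
\]
so that $|S|\le27k^2n^{1/k}$. For every Toeplitz matrix $A$ with entries in
$[-1,1]$, the matrix $T=A[S]$ satisfies
\[
\max\{\kappa(T),\ 1/\rho_1(T),\ 1/\rho_2(T)\}\le n^{9\cdot2^{k+1}}
\]
with probability at least $1-4/n$. The same holds for every set of diagonals
containing $S$.
\end{corollary}

\begin{proof}
Let $T^{\pm}=(t_{i-j\pm1})_{i,j=0}^{n-2}$. The last $n-1$ rows of
$T{\bf p}={\bf e}_0$ state that $T^+(p_i)_{i=0}^{n-2}$ equals $-p_{n-1}$ times
a part of the last column of $T$. The first $n-1$ rows of
$T{\bf q}={\bf e}_{n-1}$ give a similar equation for $T^-$ and $q_0$. Hence,
when the three matrices are nonsingular,
\[
1/\rho_1(T)\le1+\|T\|\,\|(T^+)^{-1}\|,\qquad
1/\rho_2(T)\le1+\|T\|\,\|(T^-)^{-1}\|.
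\]
Apply Theorem \ref{thup} with $\sigma=1$ and $\theta=1/n$ to each of $T$, $T^+$
and $T^-$, conditioning on the random entries that it does not need. With
probability at least $1-1/n$ all entries of $T$ have magnitude at most $n$, and
then $\tau=2n^2$ is admissible in all three cases. It remains to note that
$\Lambda\le\sqrt{2n}\,(1+96n^8)\le n^9/2$ for large $n$.
\end{proof}

In particular the standard Gaussian Toeplitz matrices of \cite{PQ13} have the
two-corner property in this polynomial form.

\section{The threshold for polynomial bounds}\label{sthr}

\begin{theorem}\label{ththr}
For a sequence of positive integers $m(n)$ the following are equivalent.

(a) $\liminf_{n\to\infty}\log m(n)/\log n>0$.

(b) There are a constant $\alpha$ and sets $S_n$ of at most $m(n)$ diagonals
such that, for all large $n$ and every $n\times n$ Toeplitz matrix $A$ with
entries in $[-1,1]$, we have $\kappa(A[S_n])\le n^{\alpha}$ with probability at
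least $1/2$.

(c) Statement (b) holds with the event $\kappa(A[S_n])\le n^\alpha$ replaced by
the event that $A[S_n]$ is nonsingular and both its corner ratios are at least
$n^{-\alpha}$.
\end{theorem}

\begin{proof}
Under (a) there is a fixed $k$ with $27k^2n^{1/k}\le m(n)$ for all large $n$,
and Corollary \ref{corup} gives (b) and (c). If (a) fails, then
$\log(m(n)+1)/\log n\to0$ along a subsequence. Theorem \ref{thlow} applies
along it to any sets $S_n$, with $K$ eventually larger than every fixed power
of $n$. Its matrices $A$ and $A'$ contradict (b) and (c), respectively.
\end{proof}

\begin{remark} (The degree of the polynomial.)
For $m=\lfloor n^{\delta}\rfloor$ and a small fixed $\delta>0$, our bounds
place the best exponent $\alpha$ between constant multiples of $1/\delta$ and
$2^{1/\delta}$. We have not closed this gap.
\end{remark}

\begin{remark} (Hankel matrices.)
By (\ref{eqth}), all our statements on singular values and condition numbers
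also hold for Hankel matrices with random antidiagonals.
\end{remark}

\section{Sharp bounds for small perturbations of matrices of rank $n-1$}
\label{ssmall}

The matrices of Theorem \ref{th01} have rank $n-1$. We now show that within
this class, and as the noise tends to zero, the number of diagonals in that
theorem is optimal up to a factor that depends only on $d$.

\begin{definition}
For an integer $d\ge1$ let $m_d(n)$ be the least size of a set $S$ of diagonals
with the following property. If $E$ is the Toeplitz matrix with independent
standard Gaussian values on $S$ and zeros elsewhere, then for every $n\times n$
Toeplitz matrix $A$ of rank $n-1$, almost surely,
\[
\|(A+\sigma E)^{-1}\|=O(\sigma^{-d})\qquad\text{as }\sigma\to0^+.
\]
The implied constant may depend on $A$ and $E$.
\end{definition}

\begin{theorem}\label{thsharp}
For all $n\ge2$ and $d\ge1$ we have
$\frac12n^{1/d}-1\le m_d(n)\le26d^3n^{1/d}$.
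\end{theorem}

Theorem \ref{th01} rests on the absence of short additive relations among the
diagonals. Our first lemma shows, conversely, that a suitable relation produces
a term of low degree in the determinant.

\begin{lemma}\label{leorder}
Let $H$ be a Hankel matrix of rank $n-1$, and let $j$ be the index of the first
nonzero coordinate of its null vector. Suppose that a set
$\Gamma\subseteq\{0,\dots,2n-2\}$ contains numbers $s_1,\dots,s_r\ge j$, not
necessarily distinct, with
\begin{equation}\label{eqrep}
\sum_{i=1}^r(s_i+1-j)=j+1 .
\end{equation}
Then the polynomial $\det(H+\sum_{s\in\Gamma}x_sE_s)$ has a nonzero term of
total degree at most $r$.
\end{lemma}

\begin{proof}
We may set $x_s=0$ for $s<j$. Give each remaining variable $x_s$ the weight
$\omega_s=s+1-j\ge1$, and write $F=\sum_sx_sE_s$. Normalize the null vector
${\bf u}$ by $u_j=1$. The adjugate $\adj H$ is a nonzero multiple of
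${\bf u}{\bf u}^T$, so
\[
{\bf v}=\frac{\adj(H+F)\,{\bf e}_j}{(\adj(H+F))_{jj}},\qquad
\lambda=\frac{\det(H+F)}{(\adj(H+F))_{jj}}
\]
are formal power series in the $x_s$. Their constant terms are ${\bf u}$ and
$0$, and $(H+F){\bf v}=\lambda{\bf e}_j$. It suffices to find a nonzero term of
degree $r$ in $\lambda$.

Let $0\le a\le j$. By (\ref{eqshift}), $(H{\bf u}^{(a)})_i=0$ for $i\ge a$. For
$i<a$ this coordinate equals $\gamma_{a-i}$, where
$\gamma_t=\sum_{l=j}^{n-1}h_{l-t}u_l$. If $j\ge1$, then $\gamma_1\ne0$, since
otherwise ${\bf u}^{(1)}$ would be a second independent null vector.
Multiplying $(H+F){\bf v}=\lambda{\bf e}_j$ by $({\bf u}^{(a)})^T$ gives
\begin{equation}\label{eqrec}
\sum_{i=0}^{a-1}\gamma_{a-i}v_i+\sum_sx_s\sum_{l\ge j}u_lv_{s+a-l}
=\lambda u_{j+a},\qquad0\le a\le j.
\end{equation}

We claim that all monomials of $v_i$ have weight at least $j-i$, and all
monomials of $\lambda$ have weight at least $j+1$. This is clear for the
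constant terms and for $v_i$ with $i\ge j$. Assume it for monomials of degree
less than $D$. Then the monomials of degree $D$ in $x_sv_{s+a-l}$ have weight
at least
\begin{equation}\label{eqwt}
\omega_s+j-(s+a-l)=l+1-a\ge j+1-a .
\end{equation}
Equation (\ref{eqrec}) with $a=0$ gives the claim in degree $D$ for $\lambda$.
Solving it for $v_{a-1}$, for $a=1,\dots,j$ in turn, gives the claim in degree
$D$ for $v_0,\dots,v_{j-1}$. This completes the induction.

For $0\le t\le j$ let $f_t$ be the part of weight $t$ in $v_{j-t}$, so that
$f_0=1$, and put $f_t=0$ for $t<0$. Extract the terms of weight $j+1-a$ from
(\ref{eqrec}). By (\ref{eqwt}), only $l=j$ contributes to the double sum. For
$a\ge1$ we find
\[
\gamma_1f_t=-\sum_sx_sf_{t-\omega_s},\qquad1\le t\le j.
\]
For $a=0$ we find that the part of weight $j+1$ in $\lambda$ is
$\sum_sx_sf_{j+1-\omega_s}$. If $j=0$, then (\ref{eqrep}) forces $r=1$ and
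$s_1=0$, and this part is $x_0$. If $j\ge1$, the recurrence shows that it equals
\[
\sum_{D\ge1}(-\gamma_1)^{1-D}
\sum_{\omega_{l_1}+\dots+\omega_{l_D}=j+1}x_{l_1}\cdots x_{l_D}.
\]
Terms of equal degree have the same sign, so by (\ref{eqrep}) the coefficient
of $x_{s_1}\cdots x_{s_r}$ is nonzero.
\end{proof}

The next lemma applies the classical digit construction of additive bases at
every dyadic scale.

\begin{lemma}\label{lebasis}
There is a set $\Gamma\subseteq\{0,\dots,2n-2\}$ of size at most
$26d^3n^{1/d}$ that contains, for every $0\le j<n$, a solution
$s_1,\dots,s_r\ge j$ of (\ref{eqrep}) with $r\le d$.
\end{lemma}

\begin{proof}
Include the numbers $0,2,\dots,4d-2$. They serve every $j<2d$, with $r=1$ and
$s_1=2j$. For each integer $l\ge0$ with $2^{l+1}d\le n$ put
$g_l=\lceil(2^{l+2}d)^{1/d}\rceil$, and include the numbers
\[
a2^l+cg_l^{\,i-1}\qquad(2d\le a\le4d,\quad0\le c<g_l,\quad1\le i\le d).
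\]
Given $2d\le j<n$, choose $l$ with $2^{l+1}d\le j<2^{l+2}d$, and put
$j'=2^l\lceil j/2^l\rceil$ and $y=j+1-d(j'+1-j)$. Since $1\le j'+1-j\le2^l$, we
have $0\le y\le j<g_l^d$. Write $y=\sum_{i=1}^dy_ig_l^{\,i-1}$ with digits
$0\le y_i<g_l$. The $d$ numbers $s_i=j'+y_ig_l^{\,i-1}\ge j$ have been included
and satisfy (\ref{eqrep}). That equation forces $s_i\le2j$, so we may discard
all numbers above $2n-2$.

Finally $1-2^{-1/d}\ge1/(2d)$, whence
$\sum_lg_l\le2(2n)^{1/d}\cdot2d\le8dn^{1/d}$. Therefore
$|\Gamma|\le2d+(2d+1)d\cdot8dn^{1/d}\le26d^3n^{1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thsharp}]
If $|S|=m\le\frac12n^{1/d}-1$, then
$(d+1)\binom{m+d}{d}\le(d+1)2^{-d}n\le n$. Theorem \ref{th01} gives a Toeplitz
matrix $A$ of rank $n-1$ with $\sigma_{\min}(A+\sigma E)\le(\sigma\|E\|)^{d+1}$.
This proves the lower bound.

For the upper bound take $S=\Gamma-(n-1)$, with $\Gamma$ from Lemma
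\ref{lebasis}, and let $A$ be any Toeplitz matrix of rank $n-1$. By
(\ref{eqth}) and Lemma \ref{leorder}, there is an $r\le d$ such that the
coefficient of $\sigma^r$ in $\det(A+\sigma E)$ is a nonzero polynomial in the
Gaussian variables. This coefficient is almost surely nonzero, and then
$1/|\det(A+\sigma E)|=O(\sigma^{-d})$. The adjugate of $A+\sigma E$ stays
bounded as $\sigma\to0$, and the theorem follows.
\end{proof}

\begin{thebibliography}{CDDR26}

\bibitem[CDDR26]{CDDR26}
S. Chenakkod, M. Derezi\'nski, X. Dong, M. Rudelson,
Well-Conditioned Oblivious Perturbations in Linear Space,
arXiv:2604.23193, 2026.

\bibitem[L00]{L00}
L. J. Landau, Bessel Functions: Monotonicity and Bounds,
{\em J. London Math. Soc.}, {\bf 61}, 197--215, 2000.

\bibitem[M07]{M07}
M. W. Meckes, On the Spectral Norm of a Random Toeplitz Matrix,
{\em Electronic Communications in Probability}, {\bf 12}, 315--325, 2007.

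\bibitem[M20]{M20}
P. Manrique-Mir\'on, Random Toeplitz Matrices: The Condition Number under High
Stochastic Dependence, arXiv:2005.09775, 2020.

\bibitem[M26]{M26}
P. Manrique, The Condition Number of a Random Banded Toeplitz Matrix Is
Typically Large, arXiv:2602.12581, 2026.

\bibitem[PQ13]{PQ13}
V. Y. Pan, G. Qian, Estimating the Norms of Random Circulant and Toeplitz
Matrices and Their Inverses, arXiv:1311.3730, 2013.

\bibitem[R03]{R03}
S. M. Rump, Structured Perturbations Part I: Normwise Distances,
{\em SIAM J. Matrix Anal. Appl.}, {\bf 25}, 1--30, 2003.

\bibitem[SST06]{SST06}
A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed Analysis of the Condition
Numbers and Growth Factors of Matrices,
{\em SIAM J. Matrix Anal. Appl.}, {\bf 28}, 446--476, 2006.

\bibitem[SSZ24]{SSZ24}
R. Shah, N. Srivastava, E. Zeng, Sparse Pseudospectral Shattering,
arXiv:2411.19926, 2024.

\bibitem[SV13]{SV13}
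A. Sen, B. Vir\'ag, The Top Eigenvalue of the Random Toeplitz Matrix and the
Sine Kernel, {\em Annals of Probability}, {\bf 41}, 4050--4079, 2013.

\bibitem[SV19]{SV19}
J. Sj\"ostrand, M. Vogel, General Toeplitz Matrices Subject to Gaussian
Perturbations, arXiv:1905.10265, 2019.

\bibitem[TV08]{TV08}
T. Tao, V. Vu, Random Matrices: The Circular Law,
{\em Communications in Contemporary Mathematics}, {\bf 10}, 261--307, 2008.

\end{thebibliography}
\end{document}
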